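\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\F}{\mathbb{F}_2}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\Alt}{Alt}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{\Large\bf Stabilizer Amplitudes, Arf Invariants, and\\ Black-Box Limits of Matrix Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Guan and Regan placed strong simulation of graph-state circuits between matrix rank and matrix multiplication over $\F$, and showed that computing a nonzero output probability is equivalent to computing a rank. We prove that for black-box reductions this equivalence extends neither to the amplitude nor to matrix multiplication. Our reductions are randomized and adaptive. They may ask for ranks of, and solutions to linear systems in, any matrix $K+\sum_{i=1}^k L_iAR_i$ built from $k$ copies of the input $A$. They may also ask for exact probabilities of stabilizer circuits built from $k$ copies. Each query costs $k^2$. At total cost $n^{2/5-\epsilon}$, no such reduction guesses the sign of the amplitude of a random member of an explicit family of $3n$-qubit graph-state circuits with probability above $1/2+O(1/n)$, although the magnitude is known in advance. At the same cost, even with exact amplitudes available, none does better at guessing the parity of the number of triangles in a random tripartite graph. The bounds are unconditional within this query model, in which cost $O(n)$ suffices.
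\end{abstract}

\section{Introduction}\label{sec:intro}

Any $n\times n$ matrix $U$ over $\F$, with $n$ even, can be turned into a one-bit question about a quantum circuit:
\begin{enumerate}
\item Take nodes $x_i,y_i,z_i$ for $1\le i\le n$. Join $x_i$ to $y_j$ when $U_{ij}=1$, and join each $z_i$ to $x_i$ and $y_i$.
\item Let $C_U$ be the graph-state circuit of this graph: Hadamard gates on all $3n$ qubits, a $\mathsf{CZ}$ gate for each edge, and Hadamard gates again.
\item Its amplitude is $\langle 0^{3n}|C_U|0^{3n}\rangle=2^{-2n}\sum_{x\in\F^n}(-1)^{x^\top Ux}$. When $U+U^\top$ is nonsingular, as it is for over $41\%$ of all $U$, this equals $\pm2^{-3n/2}$.
\item Ask for the sign.
\end{enumerate}
The sign encodes the \emph{Arf invariant} of $x^\top Ux$; see \cite{Bro72}, and \cite{CFWX26} for graph states.

Guan and Regan \cite{GR19} compute such amplitudes in time $O(n^\omega)$, where $\omega$ is the exponent of matrix multiplication. They also prove that the \emph{probability}, when promised to be positive, is linear-time equivalent to rank over $\F$. This leaves two ways to improve their equivalence. One is to make it cover the amplitude, for which their algorithm needs a full matrix decomposition. The other is to reduce matrix multiplication to strong simulation, a reduction they point out is missing. Either would make the complexity of computing amplitudes exactly that of a basic problem in linear algebra.

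We show that neither can be done by reductions of the kind they use. For graph states, each direction of their equivalence puts one or two copies of the input into a larger matrix or circuit and hands that to an oracle. We allow any number of copies, arbitrary constant multipliers and borders, adaptivity, randomness, and unlimited computation between queries. A query with $k$ copies has \emph{weight} $k$, and the \emph{cost} of an algorithm is the sum of the squared weights. Section~\ref{sec:queries} defines four kinds of query. \emph{Linear-algebra} queries return a rank and a solution to a linear system. \emph{Probability} and \emph{amplitude} queries perform strong simulation. \emph{Trace} queries return parities and inner products of input entries.

We use a single input format for both questions. Let $A$ be the adjacency matrix of a graph on three classes of $n$ nodes, with blocks $A_{ij}$, and put $U=A_{12}$. As a one-bit stand-in for matrix multiplication we take $\tr(A_{12}A_{23}A_{31})$. This is the parity of the number of triangles meeting all three classes, and one matrix product determines it in $O(n^2)$ further steps.

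\begin{theorem}[main]\label{thm:main}
Fix $\epsilon>0$, let $n$ be even, and let $A$ be a uniformly random graph on $3n$ nodes. Consider any randomized adaptive query algorithm of worst-case cost at most $n^{2/5-\epsilon}$.
\begin{itemize}
\item[(a)] If it makes linear-algebra, probability, and trace queries, then, conditioned on $U+U^\top$ being nonsingular, it outputs the sign of $\langle 0^{3n}|C_U|0^{3n}\rangle$ with probability at most $1/2+O(1/n)$.
\item[(b)] If it makes amplitude queries as well, then it outputs $\tr(A_{12}A_{23}A_{31})$ with probability at most $1/2+O(1/n)$.
\end{itemize}
\end{theorem}

Thus a bounded-error reduction with queries of bounded weight needs $n^{2/5-o(1)}$ of them. At $n^2$ steps per dense query, that is slower than solving either problem outright, since $\omega<2.373$ (and now $\omega\le9/4$ \cite{OAI26,DLSW26}). With arbitrary weights, $n^{1/5-o(1)}$ copies of the input are needed in all. The theorem is a query bound, and says nothing about reductions that compute freely with all entries of the input. Some restriction is to be expected, since excluding every $n^{2+o(1)}$-time reduction would prove $\omega>2$.

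Work on simulation since \cite{GR19} has extended the upper bounds to sampling and to graphs of small treewidth \cite{GGKS20,PS25}. The closest lower bounds we know are for matrix-vector queries \cite{SWYZ19}. In that model Childs, Hung, and Li \cite{CHL21} prove that trace, determinant, rank, and linear systems over a finite field each need $\Omega(n)$ queries, even quantumly. Those bounds say nothing here, because one of our unit-cost queries returns a rank, a solution, or a trace. Limits on black-box reductions among triangle problems, in a different model, appear in \cite{SVX26}. The classical reduction from matrix multiplication to the determinant \cite{BS83} differentiates an arithmetic circuit, so it is not an oracle reduction. We know of no earlier lower bound against rank or amplitude oracles of the present kind.

The difficulty is that over $\F$ no input is generic. Each query can be singular with constant probability, and a small random change to the input can alter many answers. We pair off the inputs using low-rank changes that keep the answers and flip the target bit. Their coefficients come from an extension field $\mathbb{F}_{2^m}$, where the queries exclude only a few values. The main work is to show that nearly all inputs have nearly the same number of partners.

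Sections~\ref{sec:queries} and~\ref{sec:resolvents} set up the queries and the algebra that tracks them. Section~\ref{sec:main} proves a cancellation theorem and part (a). Section~\ref{sec:triangles} proves part (b), and Section~\ref{sec:conclusions} lists what remains open.

\section{Quadratic Forms and Black-Box Queries}\label{sec:queries}

Matrices are over $\F$ unless stated otherwise. Write $\Alt_N$ for the symmetric $N\times N$ matrices with zero diagonal. The input is $A\in\Alt_{3n}$, and $A_{ij}=\Pi_iA\Pi_j^\top$ for the three $n\times3n$ coordinate projections $\Pi_i$.

A \emph{classical quadratic form} is a map $f:\F^t\to\Z_4$ with $f(z+z')=f(z)+f(z')+2z^\top Bz'$ for a symmetric matrix $B$, its \emph{polar matrix}. The low bit of $f$ is linear and the high bit is quadratic, so for some matrix $M$,
\begin{equation}\label{eq:bits}
f(z)=[z^\top Bz]+2z^\top Mz,
\end{equation}
where $[\cdot]$ lifts a bit to $\{0,1\}\subset\Z_4$. Put $\Gamma(f)=2^{-t}\sum_z\ii^{f(z)}$. We use the following standard facts \cite{Bro72,Sch09,GR19}. The form $f$ is additive on $\ker B$, and $\Gamma(f)=0$ unless it vanishes there. If it does vanish there, then $\Gamma(f)$ is unchanged by restricting $f$ to a complement of $\ker B$, and equals $2^{-\rank(B)/2}$ times an eighth root of unity.

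\begin{lemma}\label{lem:gauss}
Let $B$ be nonsingular and put $\hat f(\xi)=f(B^{-1}\xi)$. If $f'(z)=f(z)+2(D_1^\top z)\cdot(D_2^\top z)$ with $D_1,D_2\in\F^{t\times s}$, then
\[
\Gamma(f')/\Gamma(f)=2^{-s}\sum_{x,x'\in\F^s}(-1)^{x\cdot x'}\,\ii^{-\hat f(D_1x+D_2x')}.
\]
\end{lemma}

\begin{proof}
Expand $(-1)^{u\cdot u'}=2^{-s}\sum_{x,x'}(-1)^{x\cdot x'+x\cdot u+x'\cdot u'}$ with $u=D_1^\top z$ and $u'=D_2^\top z$. Then sum over $z$, using $f(z)+2z\cdot\xi=f(z+B^{-1}\xi)-\hat f(\xi)$.
\end{proof}

A \emph{pencil of weight $k$} and a \emph{form of weight $k$} are expressions
\[
P(A)=K+\sum_{i=1}^kL_iAR_i,\qquad f_A(z)=f_0(z)+2\sum_{i=1}^kz^\top L_iAR_iz,
\]
where $k\ge1$, the matrices $K,L_i,R_i$ are constant, and $f_0$ is a constant classical form. There is no limit on their dimensions. The matrices $B_A$ and $M_A$ of $f_A$ in \eqref{eq:bits} are pencils of weight $2k$ and $k$.

By the path-sum translation in \cite{GR19}, these forms cover all stabilizer circuits made of fixed gates and $k$ layers of $\mathsf{CZ}$ or $\mathsf{CNOT}$ gates specified by blocks of $A$. Each amplitude of such a circuit is a known multiple of some $\Gamma(f_A)$. The circuit $C_U$ is an example of weight one.

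\begin{definition}
The queries are as follows.
\begin{itemize}
\item \emph{Linear algebra:} given $P$ and a vector $b$, return $\rank P(A)$ and a uniformly random solution of $P(A)z=b$, or report that there is none.
\item \emph{Probability:} given $f$, return $|\Gamma(f_A)|^2$.
\item \emph{Amplitude:} given $f$, return $\Gamma(f_A)$.
\item \emph{Trace} (weight one): given $K,K'$, return $\tr(KA)$ or $\tr(KAK'A)$.
\end{itemize}
\end{definition}

A matrix-vector product $Ax$ is one linear-algebra query, so cost $3n$ reveals the whole input. Trace queries are included so that our bounds do not rest on an inability to add up entries.

For the proof it is easier to work with \emph{basic} queries, which have deterministic answers:
\begin{itemize}
\item[(Q1)] Given a square pencil and $b$, return ``singular,'' or else the vectors $z=P(A)^{-1}b$ and $AR_1z,\dots,AR_kz$.
\item[(Q2)] Given a form, return ``singular'' if $B_A$ is singular, or else $\Gamma(f_A)$.
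\item[(Q3)] A trace query.
\end{itemize}

\begin{lemma}\label{lem:basic}
An algorithm of cost $\gamma\le n$ can be simulated, with error probability $O(1/n)$ on every input, by basic queries of total cost $O(\gamma\log^2n)$. Type (Q2) is needed only for amplitude queries.
\end{lemma}

The proof, in the appendix, uses random compression in the manner of \cite{KS91}.

\section{Properties of Resolvents Over $\F$}\label{sec:resolvents}

We need one object that says how all the answers respond to a change in $A$. By an \emph{algebra of size $\kappa$}, where $\kappa\ge2$, we mean a subspace $\cA\subseteq\F^{k\times k}$ closed under products, with $k\le\kappa$ and $\dim\cA\le\kappa$. It need not contain the identity. We identify bits with multiples of the identity, so binary matrices can multiply matrices with entries in $\cA$. A linear functional $c:\cA\to\F$ is applied to such matrices entrywise. Note that $c(W^\top XW)=W^\top c(X)W$ for binary $W$.

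\begin{definition}
A \emph{resolvent} of order $N$ over $\cA$ is a map $G:\cD\to\cA^{N\times N}$, with $\emptyset\ne\cD\subseteq\Alt_N$, that has the following property for all $A\in\cD$ and $\Delta\in\Alt_N$. The matrix $A+\Delta$ is in $\cD$ if and only if $1+G(A)\Delta$ is invertible, and in that case
\begin{equation}\label{eq:rule}
G(A+\Delta)=(1+G(A)\Delta)^{-1}G(A).
\end{equation}
Its \emph{size} is that of $\cA$. It \emph{records} a matrix function $Z$ if $Z(A)=c(G(A))$ on $\cD$ for some functional $c$.
\end{definition}

We often write $G$ and $G'$ for the values at $A$ and $A'=A+\Delta$. In characteristic two, \eqref{eq:rule} gives
\begin{equation}\label{eq:rule2}
G'=G(1+\Delta G)^{-1}=G+G\Delta G'.
\end{equation}
We also use freely that $1+XY$ is invertible if and only if $1+YX$ is, and that $(1+X)^{-1}$ is a polynomial in $X$.

Suppose $*$ is a linear involution of $\F^{k\times k}$ that reverses products and preserves $\cA$. Let $X^\dagger$ be the transpose of $X$ with $*$ applied to each entry. We call $G$ \emph{hermitian} if $G(A)^\dagger=G(A)$ on $\cD$. In that case, if $c$ records $Z$, then $c^*(a)=c(a^*)$ records $Z^\top$.

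A \emph{slice} of order $N'$ is a set $\{A_0+TXT^\top:X\in\Alt_{N'}\}$, where $T\in\F^{N\times N'}$ is injective. Fixing the products $Ax$ for $j$ independent vectors $x$ defines a slice of order $N-j$.

\begin{lemma}\label{lem:build}
\begin{itemize}
\item[(a)] Let $P$ be a square pencil of weight $k$ that is nonsingular somewhere. Let $C_1,\dots,C_j$ and $C'_1,\dots,C'_j$ be constant matrices for which the products $C_aP(A)^{-1}C'_b$ are $N\times N$. Then some resolvent of size $O((k+j)^2)$, with domain $\{A:P(A)\text{ nonsingular}\}$, records all these products.
\item[(b)] Resolvents whose domains have a common point can be merged into a hermitian resolvent on the intersection. It records everything they record, and its size is twice the sum of their sizes.
\item[(c)] If a slice meets $\cD$, then $X\mapsto T^\top G(A_0+TXT^\top)T$ is a resolvent, called the \emph{restriction} to the slice. Restriction preserves being hermitian and lowers the rank of each $c(G)$ by at most $2(N-N')$.
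\end{itemize}
\end{lemma}

\begin{proof}
(a) Append the zero terms $0\cdot A\cdot C_a$ and $C'_b\cdot A\cdot0$ to $P$. Write $P(A)=K+L(I\otimes A)R$ and put $G(A)=RP(A)^{-1}L$. This has $(k+2j)^2$ blocks $R_iP(A)^{-1}L_{i'}$, so we may view it as an $N\times N$ matrix whose entries are matrices of order $k+2j$. Then \eqref{eq:rule} is the Woodbury identity.

(b) Take block-diagonal sums of entries. The full transpose of a resolvent is a resolvent with the same domain, by \eqref{eq:rule2}. Append it as one more summand. The result is hermitian for the involution that transposes and swaps the two halves.

(c) Use $T^\top(1+GT\Delta T^\top)=(1+T^\top GT\Delta)T^\top$.
\end{proof}

Part (a) also records longer products, by way of triangular pencils. For example, $B^{-1}MB^{-1}$ is a block of the inverse of $\left[\begin{smallmatrix}B&M\\0&B\end{smallmatrix}\right]$, which is nonsingular exactly when $B$ is. Likewise $K$, $KAK'$, and $KAK'AK''$ are recorded by unitriangular pencils, with size $O(1)$ and no constraint on $A$.

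The obstacle to counting partners is that some nonzero functional $c$ may make $c(G)$ have low rank. We control this with the following quantity.

\begin{definition}
The \emph{leak} $\psi(\cS)$ of a subspace $\cS\subseteq\cA$ is the rank of the linear map
\[
\F^N\oplus\cS^N\to(\cA/\cS)^N,\qquad(w,y)\mapsto G(A)(w+y)\bmod\cS^N.
\]
The resolvent is \emph{$\tau$-regular} over $\cA$ if $\psi(\cS)>\tau\codim\cS$ for every proper subspace $\cS$.
\end{definition}

For example, $\psi(0)$ is the codimension of the common kernel of all the $c(G(A))$. If $\cB$ is a subalgebra containing every entry of $G(A)$, then $\psi(\cB)=0$.

\begin{lemma}\label{lem:leak}
The leak does not depend on $A\in\cD$, and $\psi(\cS\cap\cS')+\psi(\cS+\cS')\le\psi(\cS)+\psi(\cS')$.
\end{lemma}

\begin{proof}
Let $\cK_A(\cS)$ be the kernel of the map. Take $(w,y)\in\cK_A(\cS)$ and put $z=G(w+y)\in\cS^N$. By \eqref{eq:rule}, $G'(w+y+\Delta z)=z$. So $(w,y)\mapsto(w,y+\Delta z)$ sends $\cK_A(\cS)$ to $\cK_{A'}(\cS)$, and the same rule inverts it.

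For the inequality, note that $\cK_A(\cS\cap\cS')=\cK_A(\cS)\cap\cK_A(\cS')$ and $\cK_A(\cS+\cS')\supseteq\cK_A(\cS)+\cK_A(\cS')$. Now use $\psi(\cS)=N+N\dim\cS-\dim\cK_A(\cS)$.
\end{proof}

\section{Main Results}\label{sec:main}

Two lemmas, both proved in the appendix, remove the low-rank functionals. The first is a regularization in the spirit of \cite{GT09}. Its proof adapts Hamidoune's isoperimetric argument, in the linear form of \cite{BSZ18}.

\begin{lemma}\label{lem:partition}
Let $G$ be a resolvent of order $N$ over $\cA$, and let $\tau>0$. Then $\cD$ can be partitioned into its intersections with certain slices of order at least $N-\tau\dim\cA$, so that each restriction has entries in a subalgebra over which it is $\tau$-regular.
\end{lemma}

\begin{lemma}\label{lem:typical}
Let $G$ have size $\kappa$ and be $\tau$-regular over $\cA$, where $\tau=17\rho\lceil\sqrt\kappa\,\rceil$ and $\rho\ge\kappa$. Then all but a $2^{1-\rho}$ fraction of the $A\in\cD$ satisfy $\rank c(G(A))>\rho$ for every nonzero functional $c$ on $\cA$.
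\end{lemma}

The fraction is relative to $\cD$, however small $\cD$ may be. This lets us add up errors over the pieces. For even $d$, let $\delta$ be the $d\times d$ matrix $\left[\begin{smallmatrix}0&I\\I&0\end{smallmatrix}\right]$. A \emph{move} replaces $A$ by $A+W\delta W^\top$ with $W\in\F^{N\times d}$.

\begin{theorem}[cancellation]\label{thm:cancel}
Let $G$ be a hermitian resolvent over $\cA$ of size $\kappa$, let $\rho\ge\kappa$, and let $\Phi:\cD\to[-1,1]$. Suppose functionals $\lambda_1,\dots,\lambda_p$ satisfy:
\begin{itemize}
\item[(i)] Every nontrivial linear combination $\lambda$ of them has $\rank\lambda(G(A))>68\rho\kappa^{3/2}$ on $\cD$.
\item[(ii)] Whenever $a_1,\dots,a_p\in\cA$ are dual to $\lambda_1,\dots,\lambda_p$, there is a $d\times d$ matrix $h$, with entries in the span of the $a_i$, for which $g=h+h^\dagger$ has two properties. First, $1+g\delta$ is invertible. Second, $\Phi(A+W\delta W^\top)=-\Phi(A)$ whenever $A\in\cD$ and $W^\top G(A)W=g$.
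\end{itemize}
Then $\bigl|\sum_{A\in\cD}\Phi(A)\bigr|\le2^{2\kappa d^2-\rho/2}|\cD|$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:partition} with the $\tau$ of Lemma~\ref{lem:typical}. It suffices to prove the bound on one piece, regular over a subalgebra $\cB$. The order has dropped by at most $\tau\kappa\le34\rho\kappa^{3/2}$, so by (i) the $\lambda_i$ remain independent on $\cB$. Choose dual elements $a_i\in\cB$ and take $g$ from (ii). Its second property holds for the restriction too, on replacing $W$ by $TW$. From now on $G$ and $\cD$ refer to this piece.

Call $A$ \emph{good} if it satisfies the conclusion of Lemma~\ref{lem:typical}. Good points exist. At a good point the entries of $G$ span $\cB$, so $\cB^*=\cB$. Put
\[
\cB_0=\{b+b^*:b\in\cB\},\qquad\cE=\{X+X^\dagger:X\in\cB^{d\times d}\}.
\]
Thus $\cE$ consists of the hermitian matrices over $\cB$ with diagonal in $\cB_0$, and $g\in\cE$.

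\medskip\noindent\emph{Counting moves.}
Since $w^\top Gw\equiv\sum_iw_iG_{ii}\pmod{\cB_0}$, the set $H_A=\{w:w^\top G(A)w\in\cB_0\}$ is a subspace of codimension at most $\kappa$. We have $W^\top GW\in\cE$ exactly when all columns of $W$ lie in $H_A$. For $e\in\cE$ define
\[
\theta_e(A)=|\cE|\cdot\Pr_{W\in H_A^d}\bigl[W^\top G(A)W=e\bigr].
\]
Always $0\le\theta_e(A)\le|\cE|\le2^{\kappa d^2}$.

A nonzero functional on $\cE$ has the form $\sum_{i\le j}c_{ij}(e_{ij})$, where either some $c_{ij}$ with $i<j$ is nonzero or some $c_{ii}+c_{ii}^*$ is nonzero. Evaluated at $W^\top GW$, it is an $\F$-valued quadratic form in $W\in H_A^d$. Its polar matrix has as a block the restriction to $H_A$ of $c_{ij}(G)$ or of $(c_{ii}+c_{ii}^*)(G)$. For good $A$ this block has rank above $\rho-2\kappa$, so the form has bias at most $2^{\kappa-\rho/2}$. Fourier inversion gives $|\theta_e(A)-1|\le2^{\kappa d^2+\kappa-\rho/2}$ for good $A$. Adding the bad points, we get for every $e\in\cE$
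\begin{equation}\label{eq:theta}
\sum_{A\in\cD}|\theta_e(A)-1|\le\bigl(2^{\kappa d^2+\kappa-\rho/2}+2^{\kappa d^2+1-\rho}\bigr)|\cD|\le2^{2\kappa d^2-\rho/2}|\cD|.
\end{equation}

\medskip\noindent\emph{Pairing.}
Write $\delta=\delta_1+\delta_1^\top$ and $S=(1+g\delta)^{-1}$, and put $g'=Sg$. Then $g'=S(g+g\delta g)S^\dagger$ is $X+X^\dagger$ for $X=S(h+g\delta_1g)S^\dagger$, so $g'\in\cE$. Also $1+g'\delta=S$.

Suppose $W^\top G(A)W=g$, and put $A'=A+W\delta W^\top$. Then $A'\in\cD$ and $W^\top G(A')W=g'$. Conversely, if $W^\top G(A')W=g'$, the same move leads to a point $A\in\cD$ with $W^\top G(A)W=g$. So $(A,W)\mapsto(A',W)$ is a bijection between the pairs that give $g$ and those that give $g'$.

It also preserves $H_A$. Indeed, with $Z=SW^\top G$, equation \eqref{eq:rule2} gives
\[
G'+G=GW\delta Z=Z^\dagger(\delta+\delta g\delta)Z=X+X^\dagger,\qquad X=Z^\dagger(\delta_1+\delta h\delta)Z.
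\]
The entries of $X$ lie in $\cB$, so the diagonals of $G$ and $G'$ agree modulo $\cB_0$.

Hence $\sum_A\theta_g(A)\Phi(A)=-\sum_A\theta_{g'}(A)\Phi(A)$. By \eqref{eq:theta}, both weighted sums are within $2^{2\kappa d^2-\rho/2}|\cD|$ of $\sum_A\Phi(A)$, and the bound follows.
\end{proof}

We now turn to Theorem~\ref{thm:main}. The first two steps are common to both parts.

\paragraph{From algorithms to resolvents.}
In part (a), let $\phi(A)$ be the sign of the amplitude when $U+U^\top$ is nonsingular and $0$ otherwise. In part (b), let $\phi(A)=(-1)^{\tr(A_{12}A_{23}A_{31})}$. By Lemma~\ref{lem:basic} and averaging over the coins, it suffices to consider a deterministic tree of basic queries with outputs $\pm1$ and cost at most $\kappa_0=O(n^{2/5-\epsilon}\log^2n)$. We show that its output has exponentially small correlation with $\phi$. Discard the leaves that no input reaches.

For a leaf $\ell$, let $\cR_\ell$ be the set of inputs that agree with every answer on the path to $\ell$ that consists of vectors. This is a slice of order at least $3n-\kappa_0$, intersected with the condition that the corresponding pencils are nonsingular. The \emph{pattern} of $\ell$ is its sequence of answers, with each list of vectors replaced by the word ``nonsingular'' and each value of $\Gamma$ by its phase. There are at most $10^{\kappa_0}$ patterns. Two leaves with the same pattern first differ in the vectors returned for one query, so their sets $\cR_\ell$ are disjoint. Therefore
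\begin{equation}\label{eq:regions}
\sum_\ell|\cR_\ell|\le10^{\kappa_0}|\Alt_{3n}|.
\end{equation}

Write the indicator of each answer ``singular'' as one minus the indicator of nonsingularity, and expand. The indicator of reaching $\ell$ becomes a signed sum of at most $2^{\kappa_0}$ terms $1_\cD\cdot I_\ell$. Here $\cD\subseteq\cR_\ell$ is the part of the slice on which a certain list of pencils is nonsingular, and $I_\ell$ indicates that the traces and the values of $\Gamma$ are as reported. In part (a) we add $U+U^\top$ to the list, which does not change $\sum_\cD I_\ell\phi$.

For each nonempty $\cD$, use Lemma~\ref{lem:build} to build a hermitian resolvent $G$ for this list. Make it record $K,K',KAK',K'AK$ for each trace query on the path, together with the further matrices named in the two proofs below. Its size is $\kappa=O(\kappa_0)$, and its restriction to the slice has domain $\cD$.

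Put $\Phi=I_\ell\phi$ and $\rho=\lceil n^{2/5}\rceil$. We will exhibit functionals $\lambda_i$ whose nontrivial combinations have rank at least $n/2$, and verify (ii) with $d=O(\log n)$. Since $68\rho\kappa^{3/2}+2\kappa_0=o(n)$, both hypotheses then hold for the restriction when $n$ is large. Theorem~\ref{thm:cancel} and \eqref{eq:regions} bound the correlation by
\[
20^{\kappa_0}\,2^{2\kappa d^2-\rho/2}\le2^{-n^{2/5}/3}.
\]
This proves the theorem. In part (a), conditioning on an event of probability above $0.41$ loses only a constant factor.

\paragraph{Moves from a field element.}
Let $m=\lceil\log_2n\rceil$, and let $\Tr$ be the trace from $\mathbb{F}_{2^m}$ to $\F$. The symmetric form $\Tr(\xi\xi')$ is nondegenerate and not alternating, so it has an orthonormal basis \cite{Alb38}. Use it to identify $\F^m$ with $\mathbb{F}_{2^m}$. Multiplication by an element $\alpha$ is then a symmetric matrix $Y$ with $\tr Y^j=\Tr\alpha^j$.

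We take $h=h_0\otimes Y$, where $h_0$ has order $2$ or $6$. Then $g=g_0\otimes Y$ with $g_0=h_0+h_0^\dagger$, and $\delta=\delta_0\otimes I_m$. These moves have two useful properties.
\begin{itemize}
\item[(M1)] The matrix $1+g\delta$ acts as $1+\alpha g_0\delta_0$, where $g_0\delta_0$ is a binary matrix of order at most $6\kappa$. So it is invertible for all but $6\kappa=o(2^m)$ values of $\alpha$.
\item[(M2)] If $W^\top GW=g$, then each recorded matrix $Z$ has $W^\top ZW\delta=Z_0\otimes Y$ for some binary $Z_0$. So a product of $j$ such matrices has trace $0$ or $\Tr\alpha^j$.
\end{itemize}
A move changes the answer to a trace query by a sum of such traces with $j\le2$. Since $\Tr\alpha^2=\Tr\alpha$, choosing $\Tr\alpha=0$ preserves all these answers.

To choose $\alpha$ we use Weil's bounds \cite[Theorems 5.38 and 5.45]{LN97}. With $\chi(\alpha)=(-1)^{\Tr\alpha}$, each of
\[
\sum_{\alpha\ne0}\chi(\alpha+\alpha^{-1}),\qquad\sum_\alpha\chi(\alpha^3),\qquad\sum_\alpha\chi(\alpha^3+\alpha)
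\]
has absolute value at most $2\cdot2^{m/2}$. It follows that $2^m/4-O(2^{m/2})$ elements $\alpha\ne1$ satisfy
\begin{equation}\label{eq:alpha-a}
\Tr\alpha=0,\qquad\Tr\frac{\alpha}{1+\alpha}=1,
\end{equation}
as one sees by substituting $\alpha+1$ for $\alpha$. Likewise $2^m/4-O(2^{m/2})$ elements satisfy
\begin{equation}\label{eq:alpha-b}
\Tr\alpha=0,\qquad\Tr\alpha^3=1.
\end{equation}
In either case we may choose $\alpha$ outside the exceptions in (M1).

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Put $B=U+U^\top$ and $Q=B^{-1}UB^{-1}$. The form $f(x)=2x^\top Ux$ has $\hat f(\xi)=2\xi^\top Q\xi$. For $i,j\in\{1,2\}$, let $\lambda_{ij}$ record $\Pi_i^\top Q\Pi_j$. Our functionals are the four $\lambda_{ij}$ and the four $\lambda_{ij}^*$. A nontrivial combination of them records a matrix with a block equal to $Q$, $Q^\top$, or $Q+Q^\top=B^{-1}$. Each of these has rank at least $n/2$.

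Given dual elements, let $a_{ij}$ be the one that corresponds to $\lambda_{ij}$. Every $\lambda_{i'j'}$ vanishes on $a_{ij}^*$. Take
\[
h_0=\begin{bmatrix}a_{11}&a_{12}\\0&a_{22}\end{bmatrix}
\]
and $\alpha$ as in \eqref{eq:alpha-a}. Suppose $W^\top GW=g$, and split $W=(W_1,W_2)$ into two groups of $m$ columns. Then $(\Pi_iW_r)^\top Q(\Pi_jW_s)$ equals $Y$ when $(i,j)=(r,s)\in\{(1,1),(1,2),(2,2)\}$, and is zero otherwise.

The move adds $W_1W_2^\top+W_2W_1^\top$ to $A$. It changes $f$ as in Lemma~\ref{lem:gauss}, with $D_1=(\Pi_1W_1,\Pi_1W_2)$ and $D_2=(\Pi_2W_2,\Pi_2W_1)$. The second halves of $x$ and $x'$ do not affect $\hat f$, and summing over them gives $2^m$. Calling the first halves $\xi$ and $\xi'$, we obtain
\[
\frac{\Gamma(f')}{\Gamma(f)}=2^{-m}\sum_{\xi,\xi'\in\mathbb{F}_{2^m}}\chi\bigl(\alpha\xi^2+(1+\alpha)\xi\xi'+\alpha\xi'^2\bigr).
\]
Since $\Tr(\alpha\xi^2)=\Tr(\sqrt\alpha\,\xi)$, the sum over $\xi$ forces $\xi'=\sqrt\alpha/(1+\alpha)$. The ratio is therefore
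\[
\chi\bigl(\alpha^2/(1+\alpha)^2\bigr)=\chi\bigl(\alpha/(1+\alpha)\bigr)=-1.
\]
So $\phi$ changes sign. There are no queries of type (Q2), so $I_\ell$ involves only traces and is unchanged. This verifies (ii).
\end{proof}

\section{Bipartite Forms and Triangle Parity}\label{sec:triangles}

For part (b) the move must preserve the phase of every amplitude queried. We use an observation from \cite{GR19}: a bipartite form has a positive Gauss sum. Indeed, $\sum_{x,x'}(-1)^{x^\top Cx'}$ is a positive multiple of $|\ker C|$.

For each query of type (Q2) that returned a value, make $G$ record
\[
C^\top B_A^{-1}C'\qquad\text{and}\qquad C^\top B_A^{-1}M_AB_A^{-1}C',
\]
where $C$ and $C'$ range over the matrices $L_i$ and $R_i^\top$ of the query. For a query of weight $k$ this takes size $O(k^2)$.

\begin{lemma}\label{lem:bipartite}
Let $W=(W_1,W_2)$ satisfy $W_1^\top G(A)W_1=W_2^\top G(A)W_2=0$. If $A$ and $A'=A+W_1W_2^\top+W_2W_1^\top$ are both in the domain of $G$, then $\Gamma(f_{A'})=\Gamma(f_A)$ for each such query.
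\end{lemma}

\begin{proof}
Lemma~\ref{lem:gauss} applies with $D_1=(L_iW_1,R_i^\top W_1)_{i\le k}$ and $D_2=(R_i^\top W_2,L_iW_2)_{i\le k}$. By \eqref{eq:bits},
\[
\hat f_A(\xi)=[\xi^\top B_A^{-1}\xi]+2\xi^\top B_A^{-1}M_AB_A^{-1}\xi.
\]
The hypothesis makes this vanish on the column space of $D_1$ and on that of $D_2$. So $\hat f_A(D_1x+D_2x')=2x^\top D_1^\top B_A^{-1}D_2x'$. The sum in Lemma~\ref{lem:gauss} is bipartite, and hence the ratio is positive. Both polar matrices are nonsingular, so the ratio has absolute value one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Put $E_i=\Pi_i^\top\Pi_i$, with indices modulo $3$. The target is $\tr(E_1AE_2AE_3A)$. Make $G$ record $E_i$, $E_iAE_{i+1}$, and $E_iAE_{i+1}AE_{i+2}$. Let $\lambda_i$ record $E_i$. Nontrivial combinations of $\lambda_1,\lambda_2,\lambda_3$ have rank at least $n$.

Let $e_{ij}$ denote the $3\times3$ matrix units. Given dual elements $a_1,a_2,a_3$, take
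\[
h_0=\begin{bmatrix}0&a_1e_{12}+a_2e_{23}+a_3e_{31}\\0&0\end{bmatrix}
\]
and $\alpha$ as in \eqref{eq:alpha-b}. The two diagonal blocks of $g$ vanish. By Lemma~\ref{lem:bipartite} and (M2), a move with $W^\top GW=g$ preserves $I_\ell$.

Now expand the target at $A+\Delta$, where $\Delta=W\delta W^\top$. The terms with one or two factors $\Delta$ vanish by (M2). Since $W^\top E_iW$ is symmetric,
\[
W^\top E_iW\delta=\begin{bmatrix}e_{i,i+1}&0\\0&e_{i+1,i}\end{bmatrix}\otimes Y.
\]
So the term with three factors $\Delta$ equals
\[
\bigl(\tr(e_{12}e_{23}e_{31})+\tr(e_{21}e_{32}e_{13})\bigr)\Tr\alpha^3=(1+0)\cdot1=1.
\]
Thus $\phi$ changes sign, and (ii) holds.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

The results mark where the equivalence in \cite{GR19} stops:

\begin{center}
\fbox{\parbox{5.3in}{\centering Under black-box reductions that use $n^{o(1)}$ copies of the input, ranks and probabilities do not yield the sign of a stabilizer amplitude, and amplitudes do not yield the parity of a triangle count.}}
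\end{center}

\noindent
In particular, a faster algorithm for rank or for linear systems could not simply be called as a subroutine in this way to give equally fast amplitudes. A reduction that works must leave the model. It might, for instance, rearrange the entries of its input by a map that does not preserve low rank, or examine the rank algorithm itself.

We have not determined the exact cost of either problem. It lies between $n^{2/5-o(1)}$ and $O(n)$. The exponent comes from the requirement $\rho\kappa^{3/2}=o(n)$ with $\rho$ slightly above $\kappa$. Removing the factor $\sqrt\kappa$ from Lemma~\ref{lem:typical} would raise it to $1/2$. We ask:
\begin{itemize}
\item Does the sign need cost $n^{1-o(1)}$, at least for queries of bounded weight?
\item Does the separation survive if a query may be any matrix of order $n^{1+o(1)}$ whose entries are affine functions of the input?
\end{itemize}

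\appendix
\section{Appendix: Remaining Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
A product $Ax$ is one query of type (Q1): use the $1\times1$ pencil $1+0\cdot A\cdot x$ with $b=1$. So $P(A)z$ or $f_A(z)$ can be evaluated at a given $z$ for cost $k$.

Let $T$ and $T'$ be uniformly random matrices for which $TP(A)T'$ is $r\times r$. This pencil has weight $k$. It is always singular if $\rank P(A)<r$, and otherwise is nonsingular with probability above $1/16$. The rank of $P(A)$ is within $3nk$ of the rank of $K$. Binary search with $O(\log n)$ trials per step therefore finds $r=\rank P(A)$, together with $T,T'$ making $TP(A)T'$ nonsingular. This takes $O(\log^2n)$ queries and fails with probability at most $n^{-2}$.

Now $\ker TP(A)=\ker P(A)$, and the column space of $T'$ is a complement of this kernel. Pick $z_0$ uniformly, solve $TP(A)T'x=T(b+P(A)z_0)$, and put $z=z_0+T'x$. Then $z$ is a uniformly random solution of $TP(A)z=Tb$. These are the solutions of $P(A)z=b$ whenever that system has any, and evaluating $P(A)z$ tells us whether it does.

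For a probability or amplitude query, apply this to $B_A$. We get its rank $r$, a matrix $T'$ as above, and $O(\log n)$ independent uniform vectors in $\ker B_A$. Evaluate $f_A$ on them. If $f_A$ does not vanish on the kernel, each vector reveals this with probability $1/2$, and we answer $0$. If all the values are zero, we answer $|\Gamma(f_A)|^2=2^{-r}$, or obtain $\Gamma(f_A)$ from one query of type (Q2) on $x\mapsto f_A(T'x)$.

There are at most $n$ queries to simulate, so the total error is $O(1/n)$. We halt if a failure would make the cost exceed the stated bound.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:partition}]
Fix a point of $\cD$ and let $G$ be the value there. Extend scalars to a finite field $\mathbb{K}$ with more than $\kappa$ elements, where $\kappa$ is the size. The leak is defined for $\mathbb{K}$-subspaces by the same formula. It still satisfies the inequality of Lemma~\ref{lem:leak}, and it keeps its value on subspaces defined over $\F$. By that inequality, the subspaces minimizing $\psi(\cS)+\tau\dim\cS$ are closed under intersection. Let $\cB$ be the least one. Being unique, it is stable under the Galois group, so it has a basis over $\F$.

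We claim that $\cB$ is closed under products. Take $a\in\cB$ and a scalar $\mu\in\mathbb{K}$ for which $u=\mu+a$ is invertible. Right multiplication by $u$ is a linear bijection of $\cA\otimes\mathbb{K}$. For $w\in\mathbb{K}^N$ and $y\in(\cB u^{-1})^N$,
\[
G(w+y)u=G\bigl(\mu w+(wa+yu)\bigr),\qquad wa+yu\in\cB^N.
\]
Hence $\psi(\cB u^{-1})\le\psi(\cB)$. So $\cB u^{-1}$ is a minimizer of the same dimension as $\cB$, and must equal $\cB$. This gives $\cB a\subseteq\cB$.

Return to $\F$, and note that $\psi(\cA)=0$. If $\cB=\cA$, then $G$ is $\tau$-regular and we are done. Otherwise $\cB$ is a proper subalgebra with $\psi(\cB)\le\tau\codim\cB$. For each $A\in\cD$, the subspace
\[
V_A=\{w\in\F^N:G(A)w\in\cB^N\}
\]
has codimension at most $\psi(\cB)$, by Lemma~\ref{lem:leak}. Let the columns of $T$ be a basis of $V_A$, and suppose $A'=A+TXT^\top\in\cD$ with $X$ alternating. By \eqref{eq:rule2},
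\[
G(A')T=G(A)T\,\bigl(1+XT^\top G(A)T\bigr)^{-1}.
\]
The inverse is a polynomial in a matrix over $\cB$, so the right side has entries in $\cB$. Thus $V_A\subseteq V_{A'}$. The change from $A'$ back to $A$ is then supported on $V_{A'}$, so the same argument gives $V_{A'}\subseteq V_A$.

It follows that the intersections of $\cD$ with these slices form a partition. On each one the restriction has entries in $\cB$, and the order has dropped by at most $\tau\codim\cB$. Induction on $\dim\cA$ finishes the proof.
\end{proof}

For Lemma~\ref{lem:typical} we use the minimum-distance bound for Reed--Muller codes. A polynomial over $\F$ of degree at most $D$ that is nonzero at some point is nonzero on at least a $2^{-D}$ fraction of all points. It gives the following switching operation.

\begin{lemma}\label{lem:switch}
Let $G$ have size $\kappa$. Take $A\in\cD$, $w\in\F^N$, and $X\in\F^{N\times s}$, and put $a=X^\top G(A)w\in\cA^s$. For at least a $2^{-3\kappa s}$ fraction of all $V\in\F^{N\times s}$, the matrix $A'=A+XV^\top+VX^\top$ lies in $\cD$ and satisfies
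\[
G(A')(w+Va)=G(A)w.
\]
\end{lemma}

\begin{proof}
Put $z=Gw$ and $\Delta=XV^\top+VX^\top$. Require that $V^\top z=0$ and $\det(1+G\Delta)=1$. The first requirement is at most $\kappa s$ linear conditions on $V$. Even when the entries of $V$ are indeterminates, $G\Delta$ has rank at most $2\kappa s$ as a matrix of scalars. Expanding in principal minors shows that the determinant has degree at most $2\kappa s$ in $V$. Both requirements hold at $V=0$, so they hold for the stated fraction. When they hold, $\Delta z=Va$, and $G'(w+\Delta z)=z$ by \eqref{eq:rule}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:typical}]
Put $j=\lceil\sqrt\kappa\,\rceil$. Say that a functional $c$ is \emph{thin} at $A$ if $\rank c(G(A))\le11\rho$. Each of the first two steps discards at most a $2^{-\rho}$ fraction of $\cD$. The third shows that every remaining point satisfies the conclusion.

\medskip\noindent\emph{Step 1: the thin functionals usually span fewer than $j$ dimensions.}
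Fix a subspace $\cS$, with basis $a=(a_1,\dots,a_s)^\top$. Let $\pi$ be the fraction of pairs $(A,w)\in\cD\times\F^N$ for which the entries of $G(A)w$ span exactly $\cS$. For such a pair, a $2^{-s^2}$ fraction of all $X$ satisfy $X^\top G(A)w=a$. Apply Lemma~\ref{lem:switch} to each such $X$.

The map $(A,w,X,V)\mapsto(A',w,X,V)$ is injective. So at least a $\pi2^{-4\kappa^2}$ fraction of all tuples $(A',w,X,V)$ with $A'\in\cD$ satisfy $G(A')(w+Va)\in\cS^N$. For fixed $A'$ and $X$, the fraction of $(w,V)$ satisfying this condition is exactly $2^{-\psi(\cS)}$. Hence $\pi\le2^{4\kappa^2-\psi(\cS)}$.

There are at most $2^{\kappa^2}$ subspaces. By regularity, the entries of $G(A)w$ span a subspace of codimension at least $j$ for at most a $2^{5\kappa^2-\tau j}$ fraction of all pairs. If $A$ has $j$ independent thin functionals, then this happens for at least a $2^{-11\rho j}$ fraction of the vectors $w$. The fraction of such $A$ is therefore at most $2^{5\kappa^2+11\rho j-\tau j}$. This is at most $2^{-\rho}$, because $\tau j=17\rho j^2$ and $\kappa^2\le\rho j^2$. Discard these points.

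\medskip\noindent\emph{Step 2: low rank usually propagates under multiplication.}
Fix a functional $c$ and an element $a\in\cA$. Call $A$ \emph{exceptional} for $(c,a)$ if all of the following hold:
\begin{itemize}
\item $\rank c(G(A))\le\rho$;
\item some $w,x\in\F^N$ satisfy $c(G(A))w=0$ and $x^\top G(A)w=a$;
\item $\rank c(G(A)a)>11\rho$, where $G(A)a$ has entries $G(A)_{il}\,a$.
\end{itemize}
For exceptional $A$, the pairs $(w,x)$ in the second item are cut out by at most $\rho$ linear and $\kappa$ quadratic equations. So they make up at least a $2^{-\rho-2\kappa}$ fraction of all pairs. Lemma~\ref{lem:switch} with $s=1$ supplies a $2^{-3\kappa}$ fraction of vectors $v$ for which $A'=A+xv^\top+vx^\top$ lies in $\cD$ and
\begin{equation}\label{eq:reverse}
c(G')w+c(G'a)v=c(G)w=0.
\end{equation}

By \eqref{eq:rule2}, $G'a+Ga=(Gx)(v^\top G'a)+(Gv)(x^\top G'a)$. After applying $c$, each of the two terms has rank at most $\dim\cA\le\kappa$. Thus $\rank c(G'a)>11\rho-2\kappa$. For a fixed $A'$ with this property and fixed $w,x$, equation \eqref{eq:reverse} holds for at most a $2^{2\kappa-11\rho}$ fraction of all $v$.

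Counting tuples as in Step 1, the exceptional points for $(c,a)$ form at most a $2^{7\kappa-10\rho}$ fraction of $\cD$. There are at most $2^{2\kappa}$ pairs $(c,a)$, and $2^{9\kappa-10\rho}\le2^{-\rho}$. Discard all exceptional points.

\medskip\noindent\emph{Step 3: no remaining point has a low-rank functional.}
Suppose $A$ remains and $\rank c_0(G)\le\rho$ for some $c_0\ne0$. Let $\cS$ be the span of the elements $x^\top Gw$ with $x\in\F^N$ and $w\in\ker c_0(G)$. Call these elements \emph{generators}. Since $c_0$ vanishes on them, $\cS$ is a proper subspace.

Let $c$ be any functional that vanishes on $\cS$. Then $\ker c(G)\supseteq\ker c_0(G)$, so $\rank c(G)\le\rho$ and $c$ is thin. For each generator $a$, the first two items of Step 2 hold, so the third must fail. That is, the functional $b\mapsto c(ba)$ is thin as well.

By Step 1, the column spaces of $c'(G)$ for all thin $c'$ lie in one subspace $\mathcal{Y}\subseteq\F^N$ of dimension at most $11\rho j$. Every $y\in\cS^N$ is a sum $\sum_av_aa$ over generators, with $v_a\in\F^N$. Hence for all $w\in\F^N$,
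\[
c\bigl(G(w+y)\bigr)=c(G)w+\sum_ac(Ga)v_a\in\mathcal{Y}.
\]
Letting $c$ run through a basis of the functionals that vanish on $\cS$, we get
\[
\psi(\cS)\le11\rho j\codim\cS\le\tau\codim\cS.
\]
This contradicts regularity.
\end{proof}

\end{document}
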